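# Multi-Stage Robust Difference Constraints with Right-Hand Side Uncertainty, and Real-Time PERT Scheduling

Claude

*Autonomous unpublished manuscript*

**Keywords.** Robust linear programming, multi-stage decisions, budgeted uncertainty, robust PERT scheduling, dynamic controllability

**Abstract**

Minoux solved the two-stage robust PERT problem in polynomial time when the task durations range over a scaled Hamming ball. His model discloses all durations before any task starts. We study the problem in which information arrives gradually and arbitrary non-anticipative policies are allowed.

We consider difference constraints in which each variable has finitely many uncertain modes, and each right-hand side is an arbitrary function of the modes of its two variables. Nothing is observed about a mode before its variable is fixed. The modes have nonnegative integer weights whose sum is at most $\Gamma$. If the variables are fixed in a prescribed order, the robust problem is exactly an ordinary LP of size polynomial in $\Gamma$ and the number of modes, for any number of stages. If the variables are dates, so that the policy itself determines when information arrives, robust feasibility is decidable in time polynomial in $\Gamma$ and the input size. A feasible instance then has an efficiently executable policy which is earliest in every scenario.

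This gives a polynomial algorithm for fully adaptive PERT scheduling with arbitrary minimum and maximum time lags and no resource constraints, over Hamming balls and over the cardinality-constrained sets of Bertsimas and Sim. By contrast, with numbers in binary, the same problem is PSPACE-hard over the convex hull of a scaled Hamming ball of radius 2.

## 1 Introduction

Robust linear programs with uncertainty in the right-hand side (RHS) can be classified by what is known when the decisions are taken.

In the model of Soyster (1973), nothing is known. The problem is easy, but each row must be protected against its own worst case, so that limiting the number of simultaneous deviations brings no benefit.

In the two-stage model of Ben-Tal et al. (2004) and Minoux (2007), the recourse variables are chosen with full knowledge of the RHS. Minoux asks whether such problems can be converted into tractable ones, and observes that LP duality does not achieve this. He then exhibits a tractable case, PERT scheduling with at most $\Gamma$ late tasks, which he solves by a recursion on the budget. The same type of recursion underlies later two-stage formulations, such as that of Bold and Goerigk (2021).

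In a real project, knowledge lies between these extremes, because a duration is learned only by running the task. This leads to multi-stage models, which Minoux mentions but leaves aside. They are usually handled by restricting the policies (Ben-Tal et al. 2004; Guigues et al. 2020). Exact results are rare. A well-known one, due to Bertsimas, Iancu and Parrilo (2010), concerns a one-dimensional state and independent intervals.

For difference constraints, the closest results also assume *independent* intervals. Gerber, Pugh and Saksena (1995) treat tasks executed in a prescribed order. When the order is free, the question is called dynamic controllability. Morris, Muscettola and Vidal (2001) gave complete propagation rules for it, Morris and Muscettola (2005) a polynomial algorithm, and Morris (2014) a cubic one. Delayed and partial observation are treated by Bhargava, Muise and Williams (2018) and by Bit-Monnot and Morris (2023). Conditional or disjunctive constraints make the problem PSPACE-complete (Cairo and Rizzi 2016; Bhargava and Williams 2019).

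A budget destroys independence: observing one late task changes what may happen to all the others. To our knowledge, no exact polynomial method was known for these multi-stage problems under a budget. We obtain the following results, the first two for the model of Section 2.

- With a prescribed order of decisions, the multi-stage problem is an explicit LP of size polynomial in $\Gamma$ and the number of modes (Theorem 1).
- With decisions taken in real time, it is solvable in time polynomial in $\Gamma$ and the input size. One policy is optimal for all nondecreasing objectives at once (Theorem 2, the main result).
- Fully adaptive PERT scheduling with arbitrary time lags is polynomial when at most $\Gamma$ tasks deviate (Theorem 3). This contains both Minoux's problem and classical dynamic controllability.
- If the Hamming ball is replaced by its convex hull, which changes nothing in the two-stage model, that problem becomes PSPACE-hard for binary-encoded data, already for $\Gamma=2$ (Theorem 4).

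The indexing by the remaining budget is taken from Minoux. Rules (R2) and (R3) of Section 4 are modelled on the "wait" and "precede" reductions of Morris, Muscettola and Vidal. The main point is that bounds on *pairs* of tasks still suffice when a budget couples all the tasks.

## 2 Information and robustness for difference constraints with uncertainty in the RHS

A small example shows what is at stake. Task 1 lasts 2, or 8 if it is late. Task 2 lasts 4 and must not end before task 1 does. Task 3 follows task 2 and lasts 4, or 8 if it is late. At most one task is late.

The two-stage model promises termination at date 12, by starting task 2 at date 0 or 4 according to the duration of task 1. This cannot be implemented. Task 2 must wait until date 2, when we learn whether task 1 is late, and task 3 may still be late afterwards. The true optimum is 14. Ignoring the budget would give 16.

We now define the general model. There are $n$ variables $z_1,\dots,z_n$, whose indices we call *tasks*. Task $i$ has a finite set $A_i$ of *modes*. These sets are disjoint, and $M=\sum_i|A_i|$. Each mode $a$ has a weight $\kappa(a)\in\{0,\dots,\Gamma\}$, and each task has a *nominal* mode $o_i$ of weight 0. The uncertainty set is
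$$\Omega=\Big\{\omega\in A_1\times\dots\times A_n:\ \beta(\omega)\ge0\Big\},\qquad \beta(\omega)=\Gamma-\sum_i\kappa(\omega_i).$$
We call $\beta(\omega)$ the *spare budget* of the scenario $\omega$. The constraints are
$$z_j(\omega)-z_i(\omega)\ \ge\ b(\omega_i,\omega_j)\qquad(i\ne j,\ \omega\in\Omega).\tag{1}$$
Here $b$ is an arbitrary table, with $-\infty$ denoting an absent constraint.

Information is described by a symmetric function $\rho$ on each $A_i\times A_i$, with values in $(0,\infty]$, such that
$$\rho(a,a)=\infty,\qquad \rho(a,a'')\ge\min\{\rho(a,a'),\rho(a',a'')\}.$$
The number $\rho(a,a')$ is the delay after which $a$ and $a'$ can be told apart, counted from the moment $\tau_i$ at which $z_i$ is fixed. Thus at moment $t$ we observe the equivalence class $\{a\in A_i:\rho(a,\omega_i)>t-\tau_i\}$. This covers observed completions, progress reports, delayed reports, and outcomes that are never observed.

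We consider two clocks:

- in the *multi-stage model*, $\tau_i=i$;
- in the *real-time model*, $\tau_i=z_i\ge0$.

Two scenarios first become distinguishable at the moment
$$t(\omega,\omega')=\min_i\{\tau_i(\omega)+\rho(\omega_i,\omega'_i)\}.$$
A *policy* is a map $\omega\mapsto z(\omega)$ such that, for all $\omega,\omega'\in\Omega$ and all $j$,
$$\tau_j(\omega)<t(\omega,\omega')\ \Longrightarrow\ z_j(\omega')=z_j(\omega).\tag{2}$$
In particular, information can be used at the moment it arrives. A policy is *feasible* if it satisfies (1). Since $\rho>0$, changing only $\omega_i$ never changes $z_i$.

In real time it is convenient to write (2) as an inequality, as Comin and Rizzi (2015) do for conditional networks.

**Proposition 1:** *In the real-time model, even with infinite mode sets, (2) is equivalent to*
$$z_j(\omega)\ge\min\{z_j(\omega'),\,t(\omega,\omega')\}\qquad\text{for all }\omega,\omega',j,\tag{3}$$
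*and it implies $t(\omega,\omega')=t(\omega',\omega)$.*

**Proof:** Clearly (2) implies (3). Assume (3). If $t(\omega,\omega')$ is finite and attained at $i$, then $z_i(\omega)<t(\omega,\omega')$, so $z_i(\omega')\le z_i(\omega)$. Hence $t(\omega',\omega)\le t(\omega,\omega')$ in all cases, and by symmetry the two have a common value $t$. If $z_j(\omega)<t$, then $z_j(\omega')\le z_j(\omega)<t$. Applying (3) with the scenarios exchanged gives equality. ∎

Both of our policies use the *presumed scenario*. It assigns to each task the lightest mode in its currently observed class, ties being broken by a fixed order in which $o_i$ comes first. Three properties are immediate:

- a presumed mode weighs no more than the true one, so the presumed scenario lies in $\Omega$;
- the weight of a presumed mode never decreases over time;
- a task whose variable has not yet been fixed is presumed nominal.

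Finally, call $(k,a,c)$ *admissible* if $a$ and $c$ are modes of different tasks, $k\ge0$ is an integer, and $k+\kappa(a)+\kappa(c)\le\Gamma$. A *table* $W$ has one entry $W_k(a,c)$ for each admissible triple. We use the convention $W_k(a,a)=0$ for $k+\kappa(a)\le\Gamma$. The intended meaning is
$$z_j(\omega)-z_i(\omega)\ge W_k(\omega_i,\omega_j)\qquad\text{whenever }\beta(\omega)\ge k.\tag{4}$$
When a mode $a$ is replaced by a mode $a'$ of the same task, we write
$$k'=k+\kappa(a)-\kappa(a').$$

## 3 Multi-stage robust (LP) decision model

Let the finite entries $b(a,c)$ be affine functions of a vector $y$ of first-stage decisions. Let $Y$ be the set of $y$ for which the multi-stage model has a feasible policy.

Consider the following linear inequalities in $(y,W)$. Here $a,a'\in A_i$ and $c\in A_j$, and an inequality is imposed whenever all its terms are defined.
$$W_k(a,c)\ge b(a,c),\qquad W_k(a,c)\ge W_{k-1}(a,c)\qquad(i\ne j)\tag{5}$$
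$$W_k(a,c)\ge W_{k'}(a',c),\qquad W_k(c,a)\ge W_{k'}(c,a')\qquad(i\ne j,\ j<i+\rho(a,a'))\tag{6}$$
$$W_k(a,c)\ge W_k(a,o_l)+W_k(o_l,c)\qquad(l>i,\ l>j)\tag{7}$$
The case $a=c$ is included in (7).

**Theorem 1:** *The set $Y$ is the projection of (5)–(7) on $y$. This system has $O((\Gamma+1)M^2)$ additional variables and $O((\Gamma+1)M^3)$ inequalities.*

**Proof:** Given a feasible policy, let $W_k(a,c)$ be the minimum of $z_j(\omega)-z_i(\omega)$ over the scenarios with $\omega_i=a$, $\omega_j=c$ and $\beta(\omega)\ge k$. Admissibility ensures that such scenarios exist, and (5) is clear. Take a minimizing scenario. Replacing $a$ by $a'$ leaves a spare budget of at least $k'$, and it changes neither $z_i$ nor $z_j$ if $j<i+\rho(a,a')$. This argument gives both parts of (6). Replacing $\omega_l$ by $o_l$ does not lower the spare budget, and it changes neither $z_i$ nor $z_j$ if $l>i,j$. This gives (7).

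Conversely, let $W$ satisfy (5)–(7). Say that $z_1,\dots,z_l$ *fit* a scenario $\omega$ if
$$z_j-z_i\ge W_{\beta(\omega)}(\omega_i,\omega_j)\qquad\text{for all }i,j\le l.$$
Let $\omega^l$ be the presumed scenario at stage $l$. Starting from $z_1=0$, we choose the variables so that $z_1,\dots,z_l$ fit $\omega^l$.

First, values that fit $\omega^l$ also fit every $\omega'\in\Omega$ compatible with the observations at stage $l$. To see this, pass from $\omega^l$ to $\omega'$ one task at a time. No step lowers a weight, so we remain in $\Omega$ and the spare budget never increases. A step replacing $a\in A_i$ by $a'$ has $i+\rho(a,a')>l$. Hence (6) preserves the inequalities involving $i$, and (5) preserves the others.

In particular $z_1,\dots,z_l$ fit $\omega=\omega^{l+1}$, in which task $l+1$ is nominal. With $k=\beta(\omega)$, set
$$z_{l+1}=\max_{i\le l}\{z_i+W_k(\omega_i,o_{l+1})\}.$$
If $i$ attains the maximum, then for every $j\le l$, by (7),
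$$z_j-z_{l+1}\ge W_k(\omega_i,\omega_j)-W_k(\omega_i,o_{l+1})\ge W_k(o_{l+1},\omega_j).$$
So $z_1,\dots,z_{l+1}$ fit $\omega^{l+1}$.

Each choice uses only the available observations. At stage $n$ the values fit the true scenario, and (1) follows from (5). ∎

**Remark 1:** Theorem 1 applies to inventory management, one of the directions suggested by Minoux. In a serial supply chain, take cumulative shipments and cumulative demands as variables. Bounds on stocks and throughputs are then difference constraints. The demand of a period, drawn from a finite list, is the mode of the preceding cumulative demand variable. For linear capacity costs, a single compact LP therefore finds the cheapest capacities $y$ which withstand $\Gamma$ abnormal demands under fully adaptive operation. Sums of holding costs are not difference constraints and are not covered.

## 4 Real-time robust decision model

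In this section the finite values of $b$ and $\rho$ are integers of absolute value at most $B$. Rational data reduce to this case by scaling.

**Theorem 2:** *In the real-time model:*

*(a) The existence of a feasible policy can be decided with $O((\Gamma+1)\,nM^4)$ additions and comparisons of integers of polynomial length.*

*(b) If a feasible policy exists, there is an* earliest *one, $z^*$, satisfying $z^*_j(\omega)\le x_j(\omega)$ for every feasible policy $x$, every $\omega$ and every $j$. After the computation in (a), executing it requires at most $M$ longest-path computations.*

*(c) The optimal worst-case date $\max_\omega z_n^*(\omega)$ can be computed in time polynomial in $M$, $\Gamma$ and $\log B$.*

By (b), $z^*$ is optimal for every nondecreasing function of the dates, both in the worst case and in expectation under any distribution on $\Omega$.

The difficulty is that the order conditions in (6) and (7) now depend on the unknown policy. We replace them by truncations and sign tests. Below, $(k,a,c)$ is admissible, $a'$ is a mode of the same task as $a$ with $k'\ge0$, and $l$ is a task other than those of $a$ and $c$.

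- **(R1)** $W_k(a,c)\ge W_h(a,c)$ for $0\le h<k$.
- **(R2)** $W_k(a,c)\ge\min\{W_{k'}(a',c),\ \rho(a,a')\}$.
- **(R3)** $W_k(c,a)\ge W_{k'}(c,a')$, provided $W_{k'}(c,a')>-\rho(a,a')$.
- **(R4)** $W_k(a,c)\ge W_k(a,o_l)+\min\{W_k(o_l,c),0\}$, provided $W_k(a,o_l)\ge0$.

Start from $W^0_k(a,c)=b(a,c)$. Obtain $W^{r+1}$ by replacing each entry of $W^r$ with the maximum of that entry and all the applicable right-hand sides, evaluated on $W^r$. Stop after $R=nM$ rounds. We do not need the tables to have converged.

A round costs $O((\Gamma+1)M^3)$ operations, with (R1) computed by running maxima. All finite entries remain integers in $[-B,B]$.

Let $N(\omega,r)$ be the network on the tasks in which arc $(i,j)$ has length $W^r_{\beta(\omega)}(\omega_i,\omega_j)$. Arcs of length $-\infty$ are omitted. A *schedule* of this network is a vector $z$ such that $z_j-z_i$ is at least the length of $(i,j)$ for every arc. With $o=(o_1,\dots,o_n)$, the algorithm accepts if and only if the following test is passed.

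**(T)** The network $N(o,R)$ has no circuit of positive length, and $W^R_k(a,o_l)+W^R_k(o_l,a)\le0$ for all admissible $(k,a,o_l)$.

**Proposition 2:** *Every feasible policy satisfies (4) for every table $W^r$. Consequently, (T) is necessary for feasibility.*

**Proof:** The table $W^0$ satisfies (4), and (R1) preserves this property. For the other rules, let $\omega_i=a$, $\omega_j=c$ and $\beta(\omega)\ge k$.

For (R2) and (R3), obtain $\omega'$ by replacing $a$ with $a'$. Then $\beta(\omega')\ge k'\ge0$. The date $z_i$ is common to both scenarios, and they separate at $t=z_i+\rho(a,a')$. By (3),
$$z_j(\omega)\ge\min\{z_j(\omega'),t\}\ge z_i+\min\{W_{k'}(a',c),\rho(a,a')\},$$
which justifies (R2). Under the proviso of (R3) we have $z_j(\omega')\le z_i-W_{k'}(c,a')<t$. Hence $z_j(\omega)=z_j(\omega')$, which justifies (R3).

For (R4), obtain $\omega'$ by replacing $\omega_l$ with $o_l$. Then $\beta(\omega')\ge k$, and the scenarios separate strictly after their common date $z_l$. The proviso gives $z_i(\omega')\le z_l$, so $z_i$ is common as well. By (3),
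$$z_j(\omega)\ge\min\{z_j(\omega'),z_l\}\ge z_l+\min\{W_k(o_l,c),0\}.$$
Together with $z_l\ge z_i+W_k(a,o_l)$, this justifies (R4).

It follows that $z(o)$ is a schedule of $N(o,R)$. The second part of (T) follows from (4) in the scenario which uses $a$ and is otherwise nominal. ∎

From now on we assume (T). The next proposition shows that (R4) can shortcut any path whose interior is nominal and lies later than both of its ends.

**Proposition 3:** *Let $v_0,v_1,\dots,v_{q+1}$ be an elementary path or circuit of $N(\omega,r)$, with $r+q\le R$, whose interior tasks $v_1,\dots,v_q$ are nominal in $\omega$. Let $h_0,\dots,h_{q+1}$ be numbers such that each arc $(v_p,v_{p+1})$ has length at least $h_{p+1}-h_p$, and such that $h_p\ge\max\{h_0,h_{q+1}\}$ for $1\le p\le q$. Then*
$$W^{r+q}_{\beta(\omega)}(\omega_{v_0},\omega_{v_{q+1}})\ge h_{q+1}-h_0.$$

**Proof:** We use induction on $q$. The case $q=0$ is trivial. If $q=1$ and $v_0=v_2$, the claim is $0\ge h_2-h_0$, which follows from (T) because $W^r\le W^R$.

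Otherwise, choose an interior index $p$ with $h_p$ largest. The tasks $v_{p-1}$ and $v_{p+1}$ are distinct. The arc entering $v_p$ has length at least $h_p-h_{p-1}\ge0$. The arc leaving it has length at least $h_{p+1}-h_p$, and this last number is nonpositive. By (R4), arc $(v_{p-1},v_{p+1})$ of $N(\omega,r+1)$ has length at least $h_{p+1}-h_{p-1}$. Delete $v_p$ and apply the induction hypothesis in $N(\omega,r+1)$. ∎

The key step is that a schedule can be repaired after an observation without altering the past.

**Proposition 4:** *Let $z$ be a schedule of $N(\omega,r+n)$, where $0\le r\le R-n$. Let $\omega'\in\Omega$ be obtained by replacing $a=\omega_i$ with a mode $a'$ such that $\kappa(a')\ge\kappa(a)$. Let $t$ be a finite date with*
$$z_i<t\le z_i+\rho(a,a'),$$
*and suppose that all tasks in $F=\{v:z_v\ge t\}$ are nominal in $\omega$. Put $\zeta_v=\min\{z_v,t\}$. Then $N(\omega',r)$ has a least schedule $z'\ge\zeta$, and $z'_v=z_v$ for all $v\notin F$.*

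**Proof:** Put $k=\beta(\omega)$, so that $k'=\beta(\omega')\le k$. All lengths below refer to $N(\omega',r)$. By (R1), $z$ satisfies every arc not incident with $i$. Since $i\notin F$, there is no positive circuit within $F$.

Set $z'_v=z_v$ for $v\notin F$. For $v\in F$, let $z'_v$ be the maximum of $\zeta_u+L$ over all elementary paths from some $u$ to $v$ whose tasks after $u$ lie in $F$. Here $L$ is the length of the path, and the path with no arc is allowed. Then $z'\ge\zeta$, and $z'$ satisfies all arcs with head in $F$. Moreover, every schedule which is at least $\zeta$ is at least $z'$.

It remains to check the arcs with head outside $F$. If one of them is violated, there is an elementary path or circuit from some $u$ to some $v\notin F$, with at least one arc and with interior in $F$, whose length $L$ satisfies
$$\zeta_u+L>z_v.\tag{8}$$
Choose one with the fewest arcs, and write it $u=v_0,\dots,v_{q+1}=v$. Let $h_p$ be $z_v$ minus the length of the part starting at position $p$.

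For an interior $p$ we have $\zeta_{v_p}=t$, so minimality gives $h_p\ge t$. On the other hand, $h_{q+1}=z_v<t$ and $h_0=z_v-L<\zeta_u\le t$. Since $q\le n-1$, Proposition 3 yields
$$W^{r+n-1}_{k'}(\omega'_u,\omega'_v)\ge L.\tag{9}$$
There are four cases.

- If $u\ne i$ and $v\ne i$, then $z$ satisfies all the arcs of the path. So $z_v\ge z_u+L$, contradicting (8).
- If $u=v=i$, then (9) gives $L\le0$, whereas (8) gives $L>0$.
- If $u=i\ne v$, then (9) and (R2) give $z_v-z_i\ge W_k^{r+n}(a,\omega_v)\ge\min\{L,\rho(a,a')\}$. But $z_v-z_i<L$ by (8), and $z_v-z_i<t-z_i\le\rho(a,a')$.
- If $v=i\ne u$, then (8) gives $L>z_i-t\ge-\rho(a,a')$. So (9) and (R3) give $z_i-z_u\ge W_k^{r+n}(\omega_u,a)\ge L$, contradicting (8). ∎

**Proof of Theorem 2:** By Proposition 2, for (a) and (b) it suffices to construct an earliest feasible policy under (T).

*The policy.* Let $\omega$ be the true scenario. We maintain the presumed scenario $\hat\omega$, an index $r$, and a schedule $z$ of $N(\hat\omega,r)$, called the plan. Initially $\hat\omega=o$, $r=R$, and $z$ is the least nonnegative schedule of $N(o,R)$. Tasks are started at their planned dates.

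When an observation at date $t$ changes the presumed mode of a task $i$ from $a$ to $a'$, we lower $r$ by $n$ and replace the plan by the schedule $z'$ of Proposition 4. Simultaneous changes are processed in index order, before any task is started at date $t$.

The hypotheses of Proposition 4 hold. We have $z_i<t$ because $\rho>0$. Both $a$ and $a'$ were compatible with the observations until $t$, so $t\le z_i+\rho(a,a')$. The conditions on weights and on $F$ follow from the three properties of presumed modes. The update leaves started tasks in place and plans all others at date $t$ or later. Only observed information is used, so (2) holds.

*Feasibility.* After the last change, each task has $\rho(\hat\omega_i,\omega_i)=\infty$. For the analysis only, take $t$ larger than all planned dates and apply Proposition 4 to replace each remaining $\hat\omega_i\ne\omega_i$ by $\omega_i$. Here $F$ is empty, so the plan does not change.

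Every update, including these last ones, discards a mode for good. There are therefore at most $M-n$ updates, and $r$ stays nonnegative. The executed plan is a schedule of $N(\omega,r)$. It satisfies (1) because $W^r\ge W^0$.

*Minimality.* Let $x$ be any feasible policy. We show that $x(\hat\omega)\ge z$ holds throughout. It holds initially, since $x(o)$ is a nonnegative schedule of $N(o,R)$.

Consider an update from $\hat\omega$ to $\omega'$ at date $t$. Under $x$, these two scenarios separate at $x_i(\hat\omega)+\rho(a,a')\ge z_i+\rho(a,a')\ge t$. By (3),
$$x_v(\omega')\ge\min\{x_v(\hat\omega),t\}\ge\zeta_v\qquad\text{for all }v.$$
By Proposition 2, $x(\omega')$ is a schedule of the new network. Hence $x(\omega')\ge z'$. At the end $\hat\omega=\omega$, which proves (b).

*The optimal value.* All planned dates are integers. They are initially at most $nB$, and an update raises their maximum by at most $(n+1)B$. To test whether $z_n\le T$ can be guaranteed, add a single-mode task 0, the constraints $z_j\ge z_0$ for all $j$, and the constraint $z_0-z_n\ge-T$. By (2), $z_0$ is the same in all scenarios, so it can be translated to 0. Binary search on $T$, using (a), proves (c). ∎

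**Remark 2:** The two structural assumptions cannot simply be dropped. If all modes are disclosed in advance, the model contains weak controllability, which is coNP-complete (Morris and Muscettola 1999). If a RHS may depend on the modes of other tasks, it contains conditional temporal networks, which are PSPACE-complete (Cairo and Rizzi 2016).

## 5 An application of the real-time model: robust PERT scheduling with time lags

### 5.1 Formulation as a real-time robust model

Task $i$ starts at $z_i$ and ends at $z_i+\theta_i$. An *event* is the start or the end of a task. A *time lag* requires $e'-e\ge\ell$, where $e$ and $e'$ are the dates of events of two different tasks and $\ell$ is a rational number of either sign. This includes precedences, maximum waiting times, synchronization windows and deadlines. There are no resource constraints.

The vector $\theta$ lies in an uncertainty set $D$. Uncertain durations are positive, while *milestones* have the fixed duration 0. The end of a task is observed when it occurs. Task $n$ is a milestone marking the end of the project.

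We take the possible durations as modes, with
$$\rho(\theta_i,\theta'_i)=\min\{\theta_i,\theta'_i\}\qquad(\theta_i\ne\theta'_i).$$
Each time lag has the form (1). In the example of Section 2, lateness of task 1 requires $z_2-z_1\ge4$. Rule (R2) turns this into $z_2-z_1\ge\min\{4,2\}$ when task 1 is on time and one unit of budget is spare.

***Case 1:*** *$D$ is a scaled Hamming ball of radius $\Gamma\le n$.*

Each uncertain task has a mode $d_i$ of weight 0 and a mode $d_i+\Delta_i$ of weight 1. Theorem 2 applies with $M\le2n$. When there are only precedence constraints, the earliest policy starts each task as soon as its predecessors have ended, and its worst-case termination date is the value computed by Minoux.

***Case 2:*** *$D$ is defined by nested intervals.*

For each task we are given nonempty closed intervals $I_i^0\subseteq I_i^1\subseteq\dots\subseteq I_i^\Gamma$ with rational endpoints. The weight $\kappa_i(\theta_i)$ is the least $k$ with $\theta_i\in I_i^k$, and
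$$D=\Big\{\theta\in\prod_i I_i^\Gamma:\ \sum_i\kappa_i(\theta_i)\le\Gamma\Big\}.$$
For $\Gamma=0$ this is a box. Taking $I_i^0=\{d_i\}$, and $I_i^k=[d_i-\alpha_i,d_i+\alpha_i]$ for $k\ge1$, gives the set of Bertsimas and Sim (2004) with integer $\Gamma$: at most $\Gamma$ durations deviate, in either direction.

There are now infinitely many modes, but the endpoints suffice.

**Proposition 5:** *In Case 2, let $A_i\subseteq I_i^\Gamma$ be finite sets containing the endpoints of all the $I_i^k$, and let $D_A=D\cap\prod_iA_i$. Every feasible policy $z$ on $D_A$ extends to a feasible policy on $D$.*

**Proof:** For $\theta\in D$, let $\theta_i^-\le\theta_i\le\theta_i^+$ be the nearest elements of $A_i$, and let $C(\theta)=\prod_i\{\theta_i^-,\theta_i^+\}$. Any $I_i^k$ containing $\theta_i$ contains both $\theta_i^\pm$, so $C(\theta)\subseteq D_A$. Define
$$\delta(\theta,c)=\sum_i\max\{\theta_i-c_i,0\},\qquad x_j(\theta)=\min_{c\in C(\theta)}\{z_j(c)+\delta(\theta,c)\}.$$
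Then $x=z$ on $D_A$.

The date $z_j(c)$ does not depend on $c_j$. As $c_j$ ranges over $\{\theta_j^-,\theta_j^+\}$, the minimum of $\max\{\theta_j-c_j,0\}$ is 0, and the minimum of $c_j+\max\{\theta_j-c_j,0\}$ is $\theta_j$. Therefore
$$x_j(\theta)+\theta_j=\min_{c\in C(\theta)}\{z_j(c)+c_j+\delta(\theta,c)\}.\tag{10}$$
So the vector of all event dates is a componentwise minimum of translates of vectors satisfying the time lags. It therefore satisfies them too.

To verify (3), fix $\theta,\theta'$ and $j$, and let $c$ attain the minimum defining $x_j(\theta)$. Define $c'\in C(\theta')$ by $c'_i=c_i$ if $\theta'_i=\theta_i$, and by $c'_i=(\theta'_i)^+$ otherwise. Then $\delta(\theta',c')\le\delta(\theta,c)$. By (3) for $z$, one of two cases holds.

- $z_j(c)\ge z_j(c')$. Then $x_j(\theta)\ge x_j(\theta')$.
- $z_j(c)\ge z_i(c)+\min\{c_i,c'_i\}$ for some $i$ with $c_i\ne c'_i$. Then $\theta_i\ne\theta'_i$ and $c'_i\ge\theta'_i$. Adding $\delta(\theta,c)$, and using (10) and the definition of $x_i$, we get $x_j(\theta)\ge x_i(\theta)+\min\{\theta_i,\theta'_i\}$.

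In both cases (3) holds for $x$. ∎

**Theorem 3:** *In Cases 1 and 2, with arbitrary time lags, one can decide in polynomial time whether a feasible policy exists. If so, the optimal worst-case termination date can be computed, and an earliest policy can be executed, in polynomial time.*

**Proof:** Only Case 2 needs an argument. Take the endpoints as modes, so that $M\le2n(\Gamma+1)$. Since a deadline is a time lag, Proposition 5 and Theorem 2 give the feasibility test and the optimal date.

For finite mode sets $A\subseteq A'$ containing the endpoints, the earliest policies agree on $D_A$. Indeed, the policy for $A'$ restricts to $D_A$, and the policy for $A$ extends to $D_{A'}$, so each is at most the other there. Any two scenarios belong to a common $D_A$. These policies therefore define one feasible policy on $D$, and it is earliest.

To execute it, add each observed duration to the modes, recompute the tables, and replay the observations made so far. This is correct because rounding the durations not yet observed up to modes gives a scenario of $D_A$ which is indistinguishable from the true one until the next task ends. At most $n$ modes are added. ∎

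### 5.2 Differences with the budget polytope

The convex hull of the scaled Hamming ball is the familiar budget polytope
$$P_\Gamma=\Big\{\theta:\ \theta_i=d_i+\Delta_i\xi_i,\ \ 0\le\xi_i\le1,\ \ \sum_i\xi_i\le\Gamma\Big\}.$$
In the two-stage model the two sets are interchangeable, since the durations admitting a schedule form a convex set. In real time they behave very differently.

**Theorem 4:** *With numbers in binary, deciding whether a project with time lags has a feasible policy for $D=P_2$ is PSPACE-hard. This holds even if all uncertain tasks have the same nominal duration and the same deviation.*

**Proof:** In a *subset-sum game*, two players alternately choose one number from each of a list of pairs of natural numbers. The existential player wins if the sum equals a given target. Deciding the winner is PSPACE-complete (Fearnley and Jurdziński 2013, Lemma 2, following Travers 2006).

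Subtracting the smaller number of each pair, we may assume that in round $i=1,\dots,m$ a specified player chooses 0 or $s_i$, and that the target is $S$. We may also assume $S\ge1$ and $1\le s_i\le S$, since the other cases either decide the game or allow a round to be deleted. We construct a project which is feasible exactly when the existential player loses.

*A numerical form of the game.* Let $\mu_i$ be 2 raised to the number of universal rounds after round $i$. Put
$$G=1+\sum_{i\le m}s_i,\qquad g_i=\mu_is_i\ \ (i\le m),\qquad s_{m+1}=S,\qquad g_{m+1}=G.$$
Let $\sigma$ denote the sum chosen before the current round. Define $V_{m+1}(\sigma)=G$ if $\sigma\le S$, and $V_{m+1}(\sigma)=0$ otherwise. For $i\le m$, define
$$V_i(\sigma)=\begin{cases}\max\{V_{i+1}(\sigma),\ g_i+V_{i+1}(\sigma+s_i)\}&\text{in an existential round,}\\ V_{i+1}(\sigma)+g_i+V_{i+1}(\sigma+s_i)&\text{in a universal round.}\end{cases}$$
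The quantity $U_i(\sigma)=V_i(\sigma)+\mu_{i-1}\sigma$ is then, respectively, the maximum or the sum of $U_{i+1}(\sigma)$ and $U_{i+1}(\sigma+s_i)$. For every reachable $\sigma$ we have $U_{m+1}(\sigma)\le G+S$, with equality exactly when $\sigma=S$. By induction, $U_i(\sigma)\le\mu_{i-1}(G+S)$, with equality exactly when the position $(i,\sigma)$ is winning for the existential player.

Put $w=\mu_0(G+S)-1$. Then $V_1(0)=w+1$ if that player wins, and $V_1(0)\le w$ otherwise. Also $g_i\le w$ for all $i$.

*The project.* Let
$$\lambda=3w(m+1),\qquad \Delta=\lambda S,\qquad d=w+1,\qquad H=d+w+\Delta+1.$$
For $i=1,\dots,m+1$ there is an uncertain task of duration $d+x_i$, where $0\le x_i\le\Delta$ and $\sum_i x_i\le2\Delta$. Write its starting date as $iH+a_i$. Its end is then $iH+d+c_i$, where $c_i=a_i+x_i$.

There are three families of milestones. We write their dates as $iH+p_i$ and $iH+q_i$ for $1\le i\le m+2$, and as $iH+d+u_i$ for $1\le i\le m+1$.

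The constraints are $q_1\le p_1+w$, $p_{m+2}\le q_{m+2}$ and, for $i\le m+1$,
$$p_i\le a_i\le q_i,\qquad p_{i+1}\ge p_i,\qquad q_{i+1}\le q_i,\tag{11}$$
$$u_i\ge c_i-\Delta+\lambda s_i,\qquad p_{i+1}\ge u_i-\lambda s_i+g_i,\tag{12}$$
$$q_{i+1}\le c_i\qquad\text{if round }i\le m\text{ is universal.}\tag{13}$$
All of these are time lags, and all numbers have polynomial length. The scheduler must keep the shrinking window $[p_i,q_i]$ nonempty. In a universal round, $a_i$ splits the window in two before it is known which part will be needed. This doubling is reminiscent of the "magic loops" of Hunsberger (2013).

*If the existential player wins, no feasible policy exists.* Suppose that one does. By (11), all $p_i,q_i,a_i$ lie in $[p_1,p_1+w]$. Since $d>w$, (2) shows that $p_i,q_i,a_i$ depend only on $x_1,\dots,x_{i-1}$.

Represent a partial play by the scenario in which $x_l$ is $\lambda$ times the number chosen in round $l$, and the later $x_l$ are 0. We show by backward induction that $q_i-p_i\ge V_i(\sigma)$ for every play reaching a winning position $(i,\sigma)$. Such a position has $\sigma\le S$.

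First consider the continuation $x_i=\lambda s_i$. We claim that $u_i\ge a_i+\lambda s_i$. If $s_i=S$, this is (12). Otherwise, suppose the claim fails, so that this milestone precedes the end of task $i$. The scenario with $x_i=\Delta$ instead is allowed, because $\lambda\sigma+\Delta\le2\Delta$. By (2) it has the same $u_i$ and $a_i$, and it violates (12). This proves the claim, and (12) now gives
$$p_{i+1}\ge a_i+g_i\qquad\text{when }x_i=\lambda s_i.$$

For $i=m+1$, this implies $q_{m+1}-p_{m+1}\ge G$, which starts the induction. For $i\le m$, if choosing $s_i$ leads to a winning position, it implies
$$q_i-a_i\ge g_i+V_{i+1}(\sigma+s_i).\tag{14}$$
If choosing 0 leads to a winning position, then (11) gives $q_i-p_i\ge V_{i+1}(\sigma)$. In a universal round, (13) strengthens this to
$$a_i-p_i\ge V_{i+1}(\sigma).\tag{15}$$
In an existential round, the maximum defining $V_i(\sigma)$ is attained by a winning choice, and the bound follows. In a universal round both choices are winning, and we add (14) and (15). Hence $q_1-p_1\ge V_1(0)=w+1$, a contradiction.

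*If the existential player loses, a feasible policy exists.* Start with $p_1=0$, $q_1=w$ and $\sigma=0$. For $i\le m+1$ we maintain
$$0\le p_i\le q_i\le w,\qquad q_i-p_i\ge V_i(\sigma).$$
Take $a_i=p_i+V_{i+1}(\sigma)$ in a universal round, and $a_i=p_i$ otherwise. Take $u_i=a_i+\min\{x_i,\lambda s_i\}$, that is, wait for the end of the task or for a time-out, whichever comes first. This satisfies the first inequality of (12). Then distinguish two cases.

- If $x_i\le\lambda s_i-2w$, set $p_{i+1}=p_i$. Set $q_{i+1}=a_i$ in a universal round, and $q_{i+1}=q_i$ otherwise. Then (13) holds, and so does (12), because $u_i-\lambda s_i+g_i\le a_i-2w+g_i\le0$.
- If $x_i>\lambda s_i-2w$, call the round *late*. Set $p_{i+1}=a_i+g_i$ and $q_{i+1}=q_i$, and add $s_i$ to $\sigma$ if $i\le m$. Then (12) holds, and so does (13), because $c_i\ge x_i>w$.

In both cases (11) holds, and for $i\le m$ the recursion for $V$ preserves the invariant.

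It remains to check $p_{m+2}\le q_{m+2}$ when round $m+1$ is late. In that case
$$2\lambda S\ge\sum_ix_i>\lambda(\sigma+S)-2w(m+1),$$
so $\sigma<S+1$. Hence $q_{m+1}-p_{m+1}\ge V_{m+1}(\sigma)=G$, as required.

Finally, all events of round $i$ occur in $[iH,(i+1)H)$. Each decision therefore uses only information which is already available. ∎

**Remark 3:** The first half of the proof uses only the values $x_i\in\{0,\lambda s_i,\Delta\}$. Give them the weights $0$, $s_i$ and $S$, and take $\Gamma=2S$. The second half still applies, since these scenarios lie in $P_2$. Thus the running time in Theorem 2 cannot be made polynomial in $M$, $\log B$ and $\log\Gamma$ unless P = PSPACE.

**Remark 4:** The hardness disappears if the budget is slightly relaxed. Let $\Gamma\le n$ be an integer, let $\varepsilon>0$, and put $K=\lceil n/\varepsilon\rceil$. Use Case 2 with $I_i^k=[d_i,\ d_i+\Delta_i\min\{1,k/K\}]$ and budget $K\Gamma+n$. A deviation $\xi_i$ has weight $\lceil K\xi_i\rceil$, so
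$$P_\Gamma\subseteq D\subseteq P_{\Gamma+\varepsilon}.$$
In time polynomial in the input size and $1/\varepsilon$, Theorem 3 therefore either shows that $P_{\Gamma+\varepsilon}$ admits no feasible policy, or gives a feasible policy for $P_\Gamma$. On every scenario of $P_\Gamma$, this policy is at least as early as any policy feasible for $P_{\Gamma+\varepsilon}$.

## 6 Conclusions

The tractability of robust PERT scheduling over a Hamming ball does not depend on the absence of circuits or on the restriction to two stages. It holds for all difference constraints whose RHS depends only on the modes of the two variables involved, provided that nothing is observed about a mode before its variable is fixed. With a prescribed order of decisions the robust problem is an ordinary compact LP. In real time, every feasible instance has an earliest policy which can be computed and executed efficiently. The discreteness of the budget is essential for exact solution, since the convex hull of a scaled ball of radius 2 already gives a PSPACE-hard problem.

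We have not tried to optimize the running times. It remains open here whether the problem over the budget polytope belongs to PSPACE, and which constraints beyond differences admit a formulation like that of Theorem 1.
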